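\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Qn}{\mathcal Q_n}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Least Favorable Priors and a Short Proof of the Local Minimax Limit
in Linear Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimax regret of a linear stochastic program when the sampling
law ranges over a Kullback--Leibler (KL) ball of radius $M^2/(2n)$. Yang and Yuan
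(2026) identified its exact limit with the value of a Gaussian problem, and showed
that truncated sample average approximation (SAA) achieves the optimal rate. We
give a short proof of their theorem under the same assumptions. Minimax duality is
applied to the KL ball itself at each sample size, so that only priors, and no
decision rules, have to be passed to the limit. The upper bound then follows from
Jensen's inequality. The lower bound comes from an exponential family in which the
truncated mean is sufficient. One Taylor expansion of a moment generating function
supplies the Gaussian limit, the covariance ellipsoid, and all the moment bounds.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62C20, 90C15;
secondary 62C10, 62F12.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

To judge a data-driven method such as sample average approximation (SAA), one
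needs to know the smallest regret that any method can guarantee near the instance
being solved. \citet{YangYuan2026} determine this benchmark for the problem
\begin{equation}
\max_{w\in\Omega}\ w^\top\E_Qx,
\label{eq:problem}
\end{equation}
in which $\Omega\subset\R^d$ is a compact convex set and the law $Q$ is seen only
through $n$ independent draws. In their main theorem, $Q$ ranges over a shrinking
KL ball about a reference law $P$. After normalization by the local growth of the
support function of $\Omega$, the minimax regret converges to the largest expected
Jensen gap in a Gaussian location model.

Their proof moves decision rules from the Gaussian model to the sample. These
rules change with $n$ and need not be continuous, and the normalized loss need not
stay bounded on $\Omega$. The argument therefore restricts the action space, adds
noise to obtain a central limit theorem in total variation, and averages the noise
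out again. A second argument, based on convergence of likelihood processes, gives
the lower bound. Both halves finish by using continuity of the Gaussian value in
its parameters.

We show that none of these steps is needed. The Bayes regret of a prior involves
only two bounded random vectors, the local mean and its posterior mean. Once the
minimax regret is written as a supremum of Bayes regrets, ordinary weak convergence
in Euclidean space is enough.

\subsection{Main contributions}

We prove all three parts of Theorem~5.2 of \citet{YangYuan2026}, restated below as
Theorem~\ref{thm:main}. The theorem is theirs, and the contribution here is the
proof. Table~\ref{tab:comparison} compares the two arguments.

\paragraph{Duality before the limit.}
The KL ball is a dominated family and regret is affine in the decision, so nearly
least favorable priors exist for every $n$. Any weak limit of the resulting joint
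laws is a Gaussian location model with a prior on the ball of radius $M$. Jensen's
inequality bounds the limiting Bayes regret by that of this model.

\paragraph{A submodel with an exactly sufficient statistic.}
We tilt $P$ exponentially by the truncated observation. The posterior then agrees
with a Gaussian-model posterior up to a factor $1+o(1)$, uniformly over samples.
The lower bound follows from the weak limit of a single $d$-dimensional statistic.

\paragraph{One expansion for all three parts.}
The Gaussian limit and the moments of the truncated mean, the ellipsoid containing
the local means, and the normalizing constant of the tilts are all read off from
the expansion \eqref{eq:cgf}.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs. Numbers refer to \citet{YangYuan2026}.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}
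>{\raggedright\arraybackslash}p{0.47\textwidth}
>{\raggedright\arraybackslash}p{0.28\textwidth}@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Duality & Statistical minimax theorem for Markov kernels (Lemma~B.1)
& A finite subcover and a separating hyperplane\\
Upper bound & Restricted actions (Lemma~B.2), smoothed limit theorem in total
variation (Lemma~F.1), transfer and derandomization of a rule (Section~F.3)
& Jensen's inequality in a weak limit\\
Lower bound & A second truncation level, convergence of likelihood processes,
Skorokhod coupling, stability of the Bayes functional (Lemmas~H.1 and~H.3)
& Bayes' formula in an exponential family\\
Ellipsoid & Inverse mean map and entropy projection (Lemmas~H.2 and~F.1)
& The entropy inequality\\
Gaussian value & Continuity in the radius and the matrix (Lemma~H.4) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to existing literature}

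\paragraph{Local minimax theory for optimization and decisions.}
The closest work is \citet{YangYuan2026}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to us. We keep several of its elementary ideas: the
Jensen-gap formula for Bayes regret, the use of Pinsker's inequality and the
entropy inequality to control truncation, and the doubling argument behind
Lemma~\ref{lem:plugin}. Each is proved again here. Their lower bound adapts the
tilts of \citet{DuchiRuan2021}. Importing a rule from a limit experiment is also
the usual method in treatment choice; see \citet{HiranoPorter2009} and
\citet{MontielOleaQiuStoye2026}.

\paragraph{Minimax duality and shrinking neighborhoods.}
The compactness argument in Lemma~\ref{lem:bayes} is the classical one
\citep{Wald1950,Fan1953,LeCam1986}. Approximating local experiments by exponential
families in a truncated statistic is an idea of \citet{LeCam1960}. Asymptotic
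minimax theory over full shrinking neighborhoods, including the role of clipping,
is developed in robust statistics by \citet{Beran1980} and \citet{Rieder1994}.

\paragraph{Semicontinuity of Bayes risk.}
The Jensen step in our upper bound is an instance of a known principle: Bayes risk
is upper semicontinuous under weak convergence of the joint law. Versions appear
in \citet{WuVerdu2012} and \citet{DomanovitzKhina2025} for mean square error, and
in \citet{YukselLinder2012} for stochastic control. We prove directly the case
that we use.

\subsection{Organization}
Section~\ref{sec:theorem} states the theorem. Section~\ref{sec:lemmas} presents
the three lemmas on which it rests, together with a consequence for Gaussian data.
Section~\ref{sec:discussion} comments on the scope of the method. Complete proofs
follow in the Supplement.

\section{The Minimax Limit on KL Neighborhoods}
\label{sec:theorem}

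\subsection{Problem setup}

Fix a nonempty compact convex set $\Omega\subset\R^d$. Write
$f_*(z)=\max_{w\in\Omega}w^\top z$, let $w_*(z)$ be a Borel choice of maximizer,
and let $R_z(w)=f_*(z)-w^\top z$ be the regret of $w$ at $z$. Norms are Euclidean,
and $B(M)$ is the closed ball of radius $M$ about the origin.

The reference law $P$ has a finite second moment, mean $\mu$, and covariance
$\Sigma\succ0$. The remainder
\[
r(h)=f_*(\mu+h)-f_*(\mu)-w_*(\mu)^\top h
\]
is convex, nonnegative, and Lipschitz, with $r(0)=0$. We assume throughout that,
for a positive scale $a(\varepsilon)\to0$ and a finite function $\psi$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\frac{r(\varepsilon t)}{a(\varepsilon)}=\psi(t),
\qquad t\in\R^d,
\label{eq:expansion}
\end{equation}
and we put $a_n=a(n^{-1/2})$. Finite convex functions on $\R^d$ that converge
pointwise to a finite limit converge uniformly on bounded sets
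\citep[Theorem~10.8]{Rockafellar1970}. Thus \eqref{eq:expansion} is uniform for
bounded $t$, and $\psi$ is convex and continuous. Define
\begin{equation}
V_{M,\Sigma}(\psi)=\sup_\pi\ \E\bigl[\psi(T)-\psi(\E[T\mid T+Z])\bigr],
\label{eq:V}
\end{equation}
where $\pi$ ranges over probability measures on $B(M)$, and $T\sim\pi$ is
independent of $Z\sim\mathcal N(0,\Sigma)$.

For fixed $M>0$, write $\mu_Q=\E_Qx$ and set
\[
\Qn=\Bigl\{Q\ll P:\ \E_Q\|x\|<\infty,\ \KL(Q\|P)\le\frac{M^2}{2n}\Bigr\},
\qquad
\Rn=\inf_{\hat w}\sup_{Q\in\Qn}\E_{Q^{\otimes n}}R_{\mu_Q}(\hat w).
\]
Here $\hat w$ is any measurable $\Omega$-valued function of the sample
$x_1,\dots,x_n$. Let $x^{(n)}$ denote $x$ with each coordinate clipped to
$[-\tau_n,\tau_n]$, where $\tau_n=\log^2(n+1)$. Truncated SAA is the policy
$w_*(\widetilde\mu_n)$, with $\widetilde\mu_n=n^{-1}\sum_ix_i^{(n)}$. The upper
bounds use the tail condition
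\begin{equation}
\E_Pe^{\theta^\top(x-\mu)}<\infty
\quad\text{for all $\theta$ in a neighborhood of $0$.}
\label{eq:tail}
\end{equation}

\subsection{The exact limit}

\begin{theorem}[Yang and Yuan, 2026, Theorem~5.2]
\label{thm:main}
In the setting above, let $V=V_{M,I_d}(\psi\circ\Sigma^{1/2})$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item With no further moment condition, $\liminf_{n}\Rn/a_n\ge V$.
\item Under \eqref{eq:tail}, $\lim_{n}\Rn/a_n=V$.
\item Under \eqref{eq:tail}, if $V>0$, there are constants $0<c\le C<\infty$ such
that, for all large $n$,
\[
ca_n\le\Rn\le\sup_{Q\in\Qn}\E_{Q^{\otimes n}}
R_{\mu_Q}\bigl(w_*(\widetilde\mu_n)\bigr)\le Ca_n.
\]
\end{enumerate}
\end{theorem}

\section{Bayes Regret and the Truncated Mean}
\label{sec:lemmas}

We work in standardized coordinates. Put $\varphi=\psi\circ\Sigma^{1/2}$ and
\[
\xi=\Sigma^{-1/2}(x-\mu),\qquad
\xi_n=\Sigma^{-1/2}\bigl(x^{(n)}-\E_Px^{(n)}\bigr),\qquad
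Y_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_n(x_i).
\]
Then $\E_P\xi_n=0$ and $\sup_x\|\xi_n(x)\|=O(\tau_n)$, and $\xi_n\to\xi$ in
$L^2(P)$ by dominated convergence. The local mean of $Q$ and its truncated version
are
\[
u_Q=\sqrt n\,\E_Q\xi,\qquad s_Q=\sqrt n\,\E_Q\xi_n,
\]
so that $\mu_Q=\mu+\Sigma^{1/2}u_Q/\sqrt n$. Their dependence on $n$ is left
implicit.

\subsection{Duality at a fixed sample size}

\begin{lemma}[Bayes regret and duality]
\label{lem:bayes}
For each $\vartheta$ in a set $\Theta$, let the data $D$ have law $P_\vartheta$,
and let the objective vector be $\mu+h_\vartheta$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For a prior under which $H=h_\vartheta$ is bounded, the smallest average
regret of a policy $\hat w(D)$ is $\E\bigl[r(H)-r(\E[H\mid D])\bigr]$. We call
this the Bayes regret.
\item If one probability measure $\nu$ dominates every $P_\vartheta$, the minimax
regret equals the supremum of the Bayes regrets of finitely supported priors.
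\end{enumerate}
\end{lemma}

Part (b) requires no topology on $\Theta$, so we may take $\Theta=\Qn$. For any
sequence of priors on $\Qn$ under which $u_Q$ is uniformly bounded, part (a) and
the local uniformity of \eqref{eq:expansion} give
\begin{equation}
\frac{\text{Bayes regret}}{a_n}
=\E\bigl[\varphi(u_Q)-\varphi(\E[u_Q\mid D])\bigr]+o(1).
\label{eq:gap}
\end{equation}
Neither the feasible set nor any policy appears on the right. Every prior used
below is finitely supported or indexes a jointly measurable family of densities,
so the joint laws are well defined.

\subsection{A uniform cumulant expansion}

\begin{lemma}[The truncated mean on the KL ball]
\label{lem:cgf}
The following hold, with \eqref{eq:tail} needed only in (d).
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Uniformly over $Q\in\Qn$ and over $\theta$ in any bounded set,
\begin{equation}
\log\E_{Q^{\otimes n}}e^{\theta^\top Y_n}
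=\theta^\top s_Q+\tfrac12\|\theta\|^2+o(1).
\label{eq:cgf}
\end{equation}
\item $\sup_{Q\in\Qn}\|s_Q\|\le M+o(1)$.
\item Draw $Q$ from a prior on $\Qn$, and then the sample from $Q^{\otimes n}$. If
$s_Q\xrightarrow{d}U$ along a sequence of sample sizes, then
$(s_Q,Y_n)\xrightarrow{d}(U,U+G)$ along that sequence, where
$G\sim\mathcal N(0,I_d)$ is independent of $U$.
\item Under \eqref{eq:tail}, $\sup_{Q\in\Qn}\E_Q\|x-x^{(n)}\|=O(n^{-1})$ and
$\sup_{Q\in\Qn}\|u_Q-s_Q\|\to0$.
\end{enumerate}
\end{lemma}

Since $P\in\Qn$ and $s_P=0$, a special case of \eqref{eq:cgf} is
\begin{equation}
K_n(\theta):=n\log\E_Pe^{\theta^\top\xi_n/\sqrt n}
=\tfrac12\|\theta\|^2+o(1),\qquad\text{uniformly on }B(M).
\label{eq:K}
\end{equation}

\subsection{Plug-in regret}

The last lemma plays no part in the exact limit. It is used for
Theorem~\ref{thm:main}(iii).

\begin{lemma}[A polynomial envelope]
\label{lem:plugin}
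If $\psi\not\equiv0$, there are $C,p<\infty$ such that, for all large $n$ and all
$t,\hat t\in\R^d$,
\[
R_{\mu+t/\sqrt n}\bigl(w_*(\mu+\hat t/\sqrt n)\bigr)
\le Ca_n\bigl(1+\|t\|+\|\hat t\|\bigr)^p.
\]
\end{lemma}

Lemmas~\ref{lem:bayes} and~\ref{lem:plugin} also recover the Gaussian counterpart
of Theorem~\ref{thm:main}.

\begin{corollary}[Yang and Yuan, 2026, Theorem~3.3]
\label{cor:gaussian}
Let the observations have law $\mathcal N(\mu+t/\sqrt n,\Sigma)$, with $t\in B(M)$
unknown. The minimax regret divided by $a_n$ converges to $V_{M,\Sigma}(\psi)$. If
this limit is positive, the minimax regret and the maximal expected regret of
$w_*(\bar x)$ lie in $[ca_n,Ca_n]$ for large $n$, where $\bar x$ is the sample
mean. For fixed $0<\underline\lambda\le\overline\lambda<\infty$, the constants
$0<c\le C<\infty$ can be taken uniform over
$\underline\lambda I_d\preceq\Sigma\preceq\overline\lambda I_d$.
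\end{corollary}

\section{Discussion}
\label{sec:discussion}

The proof separates the roles of the two moment assumptions. A finite second moment
already gives the Gaussian limit and the ellipsoid for the truncated observations,
uniformly over the KL ball. The exponential moment enters once, in
Lemma~\ref{lem:cgf}(d), to show that truncation does not move the target. The form
of the threshold is also unimportant: the proof holds unchanged whenever
$\tau_n/\log n\to\infty$ and $\tau_n=o(n^{1/6})$.

Like the original argument, ours shows that deterministic functions of the
truncated mean attain the exact constant. It establishes their existence without
describing them, whereas \citet{YangYuan2026} express them through a nearly minimax
Gaussian rule. We do not revisit their results on boundary geometry or on the
suboptimality of ordinary SAA.

\newpage
\begin{center}
{\Large Supplement}
\end{center}

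\paragraph{Proof roadmap.}
Section~\ref{app:lemmas} proves the three lemmas, and Section~\ref{app:main}
deduces the theorem and the corollary. Besides basic compactness and separation
theorems, we use three textbook facts. The first two are Pinsker's inequality and
the entropy inequality \citep[Chapter~4]{BLM2013}:
\begin{align*}
|\E_Qg-\E_Pg|&\le\|g\|_\infty\sqrt{2\KL(Q\|P)}&&\text{for bounded $g$,}\\
\E_Qg&\le\KL(Q\|P)+\log\E_Pe^g&&\text{for $g$ bounded below.}
\end{align*}
The third is that random vectors converge in distribution to $X$ if their moment
generating functions converge pointwise to that of $X$, and the latter is finite
everywhere. This is the theorem of \citet{Curtiss1942} combined with the
Cram\'er--Wold device.

\appendix

\section{Proofs of the Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:bayes}}
\begin{proof}
(a) Given $D$, the expected objective of $w$ is $w^\top(\mu+\E[H\mid D])$, which is
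maximized by $w_*(\mu+\E[H\mid D])$. The Bayes regret is therefore
$\E f_*(\mu+H)-\E f_*(\mu+\E[H\mid D])$. The function $f_*(\mu+\cdot)-r$ is affine,
so it cancels from this difference.

(b) No Bayes regret exceeds the minimax regret. For the converse, regard the
policies as a bounded convex subset $\mathcal W$ of $L^\infty(\nu;\R^d)$. This set
is cut out by the weak$^*$ closed conditions
$\int_Az^\top\hat w\dd\nu\le f_*(z)\nu(A)$, for measurable $A$ and
$z\in\mathbb Q^d$. It is thus weak$^*$ compact by the Banach--Alaoglu theorem.
Each risk
\[
L_\vartheta(\hat w)=f_*(\mu+h_\vartheta)
-\int(\mu+h_\vartheta)^\top\hat w\,\frac{\dd P_\vartheta}{\dd\nu}\dd\nu
\]
is affine and weak$^*$ continuous in $\hat w$.

Let $v$ be less than the minimax regret. The open sets $\{L_\vartheta>v\}$ cover
$\mathcal W$, so those indexed by some $\vartheta_1,\dots,\vartheta_k$ already do.
The convex set
$\{(L_{\vartheta_j}(\hat w))_{j\le k}:\hat w\in\mathcal W\}$ is then disjoint from
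the orthant $(-\infty,v]^k$, and a hyperplane in $\R^k$ separates them. Its normal,
oriented away from the orthant, is nonnegative and can be scaled to a probability
vector $\pi$. Hence $\sum_j\pi_jL_{\vartheta_j}(\hat w)\ge v$ for every policy, and
the prior $\pi$ has Bayes regret at least $v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cgf}}
\begin{proof}
All error terms are uniform over $Q\in\Qn$ and bounded $\theta$.

(a) Since $\|\xi_n\|=O(\tau_n)$, Pinsker's inequality gives
\[
s_Q=O(\tau_n),\qquad
\E_Q\xi_n\xi_n^\top=\E_P\xi_n\xi_n^\top+O(\tau_n^2/\sqrt n)=I_d+o(1).
\]
Expanding the exponential, with cubic remainder $O(\tau_n^3n^{-3/2})=o(n^{-1})$,
yields
\[
\E_Qe^{\theta^\top\xi_n/\sqrt n}
=1+\frac{\theta^\top s_Q+\|\theta\|^2/2+o(1)}{n}.
\]
The fraction is $O(\tau_n/n)$. Taking $n$ times the logarithm therefore gives
\eqref{eq:cgf}, with a further error $O(\tau_n^2/n)=o(1)$.

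(b) The entropy inequality for $g=\theta^\top\xi_n/\sqrt n$ reads
$\theta^\top s_Q\le M^2/2+K_n(\theta)$. Maximizing over $\|\theta\|=M$ and using
\eqref{eq:K} gives $M\|s_Q\|\le M^2+o(1)$.

(c) Condition on $Q$ and apply (a). Since $s_Q$ is bounded by (b), for all
$\lambda,\theta\in\R^d$,
\[
\E e^{\lambda^\top s_Q+\theta^\top Y_n}
=e^{\|\theta\|^2/2+o(1)}\,\E e^{(\lambda+\theta)^\top s_Q}
\longrightarrow e^{\|\theta\|^2/2}\,\E e^{(\lambda+\theta)^\top U}.
\]
The limit is the moment generating function of $(U,U+G)$.

(d) By \eqref{eq:tail} and the bound
$e^{c\|x\|}\le\sum_{v\in\{\pm1\}^d}e^{cv^\top x}$ for $c>0$, there is $\gamma>0$
with $\E_Pe^{2\gamma\|x\|}<\infty$. Since
$\|x-x^{(n)}\|\le\|x\|\,\mathbb I\{\|x\|>\tau_n\}$, we have
$e^{\gamma\|x-x^{(n)}\|}\le1+e^{2\gamma\|x\|-\gamma\tau_n}$. The entropy inequality
now gives
\[
\gamma\,\E_Q\|x-x^{(n)}\|
\le\frac{M^2}{2n}+e^{-\gamma\tau_n}\E_Pe^{2\gamma\|x\|}=O(n^{-1}).
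\]
This also holds for $Q=P$, so
$u_Q-s_Q=\sqrt n\,\Sigma^{-1/2}(\E_Q-\E_P)(x-x^{(n)})=O(n^{-1/2})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plugin}}
\begin{proof}
Fix $\hat h$. The function $g(h)=R_{\mu+h}(w_*(\mu+\hat h))$ is nonnegative,
vanishes at $\hat h$, and differs from $r$ by an affine function. Therefore
\[
g(h)\le g(h)-2g(\hat h)+g(2\hat h-h)
=r(h)-2r(\hat h)+r(2\hat h-h)\le r(h)+r(2\hat h-h).
\]
It thus suffices to show that $r(t/\sqrt n)\le Ca_n(1+\|t\|)^p$ for all $t$.

Choose $L$ with $\max_{B(L)}\psi>0$, and let $b(s)=\max_{t\in B(L)}r(st)$. This
function is convex and nondecreasing on $[0,\infty)$, with $b(0)=0$. As
$s\downarrow0$, both $b(s)/a(s)$ and $b(2s)/a(s)$ have finite positive limits.
Hence $b>0$ on $(0,\infty)$, and $b(2s)/b(s)$ is bounded on some interval
$(0,s_0]$. The ratio is also bounded for $s\ge s_0$, because
$b(s)\ge sb(s_0)/s_0$ by convexity and $b(2s)=O(s)$ by the Lipschitz property of
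$r$. So $b(2s)\le2^pb(s)$ for some $p\ge1$ and all $s>0$. Iteration gives
$b(\lambda s)\le(2\lambda)^pb(s)$ for $\lambda\ge1$. Now take $s=n^{-1/2}$ and
$\lambda=1+\|t\|/L$, and use $r(st)\le b(\lambda s)$ and $b(s)=O(a_n)$.
\end{proof}

\section{Proofs of the Minimax Results}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
For $\theta\in B(M)$, define the probability measure $P_{n,\theta}$ by
\begin{equation}
\frac{\dd P_{n,\theta}}{\dd P}
=\exp\Bigl\{\frac{\theta^\top\xi_n}{\sqrt n}-\frac{K_n(\theta)}n\Bigr\}
=1+\frac{\theta^\top\xi_n}{\sqrt n}+O\Bigl(\frac{\tau_n^2}n\Bigr).
\label{eq:tilt}
\end{equation}
By \eqref{eq:K}, the error is uniform in $x$ and $\theta$. The density is bounded,
so $Q=P_{n,\theta}$ has a finite mean. Multiply \eqref{eq:tilt} by $\sqrt n\,\xi$
or by $\sqrt n\,\xi_n$ and integrate under $P$. Both vectors are centered, and both
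$\E_P\xi\xi_n^\top$ and $\E_P\xi_n\xi_n^\top$ tend to $I_d$. Thus, uniformly on
$B(M)$,
\begin{equation}
u_Q=\theta+o(1),\qquad s_Q=\theta+o(1).
\label{eq:tiltmean}
\end{equation}
It follows that, for some $0\le\delta_n\to0$ not depending on $\theta$,
\[
n\KL(Q\|P)=\theta^\top s_Q-K_n(\theta)\le\tfrac12\|\theta\|^2+\delta_n.
\]
For large $n$, put $\rho_n=(1-2\delta_n/M^2)^{1/2}$. Then $\rho_n\to1$, and
$P_{n,\rho_nu}\in\Qn$ for every $u\in B(M)$.

Fix a prior $\pi$ on $B(M)$. Let $U\sim\pi$ be independent of
$G\sim\mathcal N(0,I_d)$, and set
\[
m(y)=\E[U\mid U+G=y]
=\frac{\int u\,e^{u^\top y-\|u\|^2/2}\,\pi(\dd u)}
       {\int e^{u^\top y-\|u\|^2/2}\,\pi(\dd u)}.
\]
This is a continuous function with values in $B(M)$. Now draw the sample $D$ from
$Q^{\otimes n}$, where $Q=P_{n,\rho_nU}$. Its likelihood at $U=u$, relative to
$P^{\otimes n}$, is
\[
e^{\rho_nu^\top Y_n-K_n(\rho_nu)}
=e^{u^\top(\rho_nY_n)-\|u\|^2/2}\,\bigl(1+o(1)\bigr).
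\]
By \eqref{eq:K}, the last factor tends to one uniformly in $u$, and it does not
depend on the sample. Bayes' formula therefore gives
$\E[U\mid D]=m(\rho_nY_n)+o(1)$, uniformly over samples. By \eqref{eq:tiltmean},
the same holds for $\E[u_Q\mid D]$.

The minimax regret is at least this Bayes regret. So \eqref{eq:gap} and the uniform
continuity of $\varphi$ on bounded sets give
\[
\frac{\Rn}{a_n}\ge\E\varphi(U)-\E\varphi\bigl(m(\rho_nY_n)\bigr)+o(1).
\]
By \eqref{eq:tiltmean} and Lemma~\ref{lem:cgf}(c), $\rho_nY_n\xrightarrow{d}U+G$.
Since $\varphi\circ m$ is bounded and continuous, the right side tends to
$\E[\varphi(U)-\varphi(m(U+G))]$. The supremum of this quantity over $\pi$ is $V$.
\end{proof}

\begin{proof}[Proof of (ii)]
By Lemma~\ref{lem:cgf}(b) and (d), $\|u_Q\|\le M+o(1)$ uniformly on $\Qn$. Let
$\Rn'\ge\Rn$ be the minimax regret among policies that depend only on $Y_n$. It is
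finite because the means are bounded. In view of (i), it suffices to show that
$\limsup_n\Rn'/a_n\le V$.

For every $Q\in\Qn$, the law of $Y_n$ under $Q^{\otimes n}$ is dominated by its law
under $P^{\otimes n}$. Lemma~\ref{lem:bayes}(b), with $D=Y_n$, thus provides a
finitely supported prior on $\Qn$ whose Bayes regret is within $a_n/n$ of $\Rn'$.
Draw $Q$ from this prior, and put $U_n=u_Q$ and $W_n=\E[U_n\mid Y_n]$. By
\eqref{eq:gap},
\begin{equation}
\frac{\Rn'}{a_n}=\E\varphi(U_n)-\E\varphi(W_n)+o(1).
\label{eq:upper}
\end{equation}

Take a subsequence along which the left side tends to its limit superior. Both
$U_n$ and $W_n$ have norm at most $M+o(1)$. By tightness and
Lemma~\ref{lem:cgf}(c) and (d), along a further subsequence,
\[
(U_n,W_n,Y_n)\xrightarrow{d}(U,W,Y),
\]
where $U\in B(M)$ almost surely, and $Y-U\sim\mathcal N(0,I_d)$ is independent of
$U$. For every bounded continuous $g$, the identity $\E[(U_n-W_n)g(Y_n)]=0$ passes
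to the limit. Hence $\E[W\mid Y]=\E[U\mid Y]$, and the conditional Jensen
inequality gives $\E\varphi(W)\ge\E\varphi(\E[U\mid Y])$. With \eqref{eq:upper} and
the definition \eqref{eq:V}, this yields
\[
\limsup_{n\to\infty}\frac{\Rn'}{a_n}
=\E\varphi(U)-\E\varphi(W)
\le\E\bigl[\varphi(U)-\varphi(\E[U\mid Y])\bigr]\le V.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
The first inequality holds with $c=V/2$ by (i), and the second holds by the
definition of $\Rn$. For the third, $V>0$ implies $\psi\not\equiv0$, so
Lemma~\ref{lem:plugin} applies with
\[
t=\Sigma^{1/2}u_Q,\qquad
\hat t=\sqrt n(\widetilde\mu_n-\mu)=\Sigma^{1/2}Y_n+\sqrt n\,\E_P(x^{(n)}-x).
\]
By Lemma~\ref{lem:cgf}(b) and (d), $t$ is uniformly bounded and the last term tends
to zero. By Lemma~\ref{lem:cgf}(a) and (b), the expectations
$\E_{Q^{\otimes n}}e^{\pm Y_{n,j}}$, $j\le d$, are bounded uniformly over $Q\in\Qn$
and large $n$. The same is then true of $\E_{Q^{\otimes n}}\|Y_n\|^p$. Taking
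expectations in Lemma~\ref{lem:plugin} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gaussian}}
\begin{proof}
By Lemma~\ref{lem:bayes}, the minimax regret is the supremum of the Bayes regrets
over priors $T\sim\pi$ on $B(M)$. The statistic $\sqrt n(\bar x-\mu)=T+Z$ is
sufficient. After division by $a_n$, this supremum therefore differs from
\eqref{eq:V} by at most $2\sup_{t\in B(M)}|r(t/\sqrt n)/a_n-\psi(t)|$, which tends
to zero and does not depend on $\Sigma$.

Suppose that $V_{M,\Sigma}(\psi)>0$. Lemma~\ref{lem:plugin}, with $\hat t=t+Z$,
bounds the expected regret of $w_*(\bar x)$ by $Ca_n$, uniformly over
$\Sigma\preceq\overline\lambda I_d$. Moreover, $\psi$ is not affine on some segment
in $B(M)$, so it lies strictly below its chord in the interior of that segment.
Under the uniform prior on the two endpoints, the posterior always charges both.
Thus $V_{M,\underline\lambda I_d}(\psi)>0$. Adding independent
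$\mathcal N(0,\Sigma-\underline\lambda I_d)$ noise to the observation cannot
decrease the gap in \eqref{eq:V}, by the conditional Jensen inequality. Hence
$c=V_{M,\underline\lambda I_d}(\psi)/2$ works for every
$\Sigma\succeq\underline\lambda I_d$.
\end{proof}

\end{document}
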